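# Fault-Tolerant Data Aggregation with One Local Round: Which Networks Are Dense Enough?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Grining, Klonowski and Syga proposed a private aggregation protocol in which users exchange one round of messages with their neighbors and then report once to an untrusted aggregator. We ask how accurate any protocol of this form can be when users fail between the two steps.

For fixed privacy parameters $\varepsilon,\delta\in(0,1)$ and users who do not collude with the aggregator, we determine the optimal error on every connected network, up to a constant factor. It is given by a semidefinite program. The lower bound also covers nonlinear and computationally private protocols. The matching protocol is linear and sends $O(n)$ real numbers per neighbor, where $n$ is the number of users.

We then obtain a sharp criterion. Consider the networks of degree at most $d$, for a fixed $d\ge4$, in which deleting $b$ links never cuts off more than $f(b)$ users, where $f(b)/b^2\ge4$ is nondecreasing. They all tolerate $\kappa$ failures with the best possible error $O(\sqrt\kappa)$ if and only if $\sum_b b^{-3/2}\log f(b)$ converges. If every node is replaced by a clique of users, all of one size, the positive result persists even when half of each clique shares its view with the aggregator.

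**Keywords:** Data aggregation, differential privacy, fault tolerance, lower bounds, isoperimetry

## 1 Introduction

An untrusted aggregator wants the sum of the bits held by $n$ users, and every user wants differential privacy. If the users act alone, the error is of order $\sqrt n$ [5]. Masks that cancel in the sum reduce it to a constant, but they stop cancelling when a user fails. The Binary Protocol of Chan, Shi and Song [4] repairs this with a tree of keys, at the price of factors polylogarithmic in $n$.

Grining, Klonowski and Syga [11] showed that this price is high in practice. Their alternative, PAALEC, lets neighbors in a network exchange the masks themselves. They analyzed it on random graphs and identified the main remaining difficulty as deciding whether a given network is dense enough. They also asked about the trade-offs between privacy, communication and accuracy.

We study these questions for users who take part in the exchange and then fail to report. Such failures cause error $\Omega(\sqrt\kappa)$ on every network, where $\kappa\le n/2$ is their number. We determine how much more they cost on a given network, and which networks avoid any extra cost.

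### 1.1 Our Contribution and Organization of the Paper

Sect. 2 defines the model and Sect. 3 recalls PAALEC. Sect. 4 contains the lower bounds and Sect. 5 the matching protocol. Earlier work is discussed in Sect. 6 and open problems in Sect. 7. The longer proofs are in the Appendix.

There are two main results. In both, $\varepsilon,\delta\in(0,1)$ are fixed, the adversary is the aggregator, and the length of messages is not restricted.

- **The optimal error on every network.** We define a quantity $\Gamma(G,\kappa)$ by a semidefinite program and prove that the optimal error is $\Theta(\Gamma(G,\kappa))$ (Theorems 1 and 3). In fact, every statistically private protocol can be replaced by a linear Gaussian one that loses only a constant factor, for all failure sets at once.
- **A sharp criterion in terms of cuts.** We bound $\Gamma$ through the number of users that a few links can cut off (Theorem 4). Subgraphs of the square lattice attain this bound, up to constant factors in the error and in $\kappa$ (Theorem 2). This gives the convergence criterion stated in the abstract. For example, a rectangular grid whose sides are powers of two allows error $O(\sqrt\kappa)$ for all $\kappa$ exactly when its width is $\Omega(\log^2 n)$.

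On a grid of width about $\log^2 n$, our protocol has constant error after one failure. Summing reports with pairwise cancelling Gaussian noise, the standard method for arbitrary networks [18], has error $\Omega(n^{1/4}/\log n)$ there.

The lower bounds remain valid when users are corrupted. Our upper bounds tolerate corrupted users only in clustered networks (Theorem 5).

## 2 Definitions and Tools

The network is a connected graph $G=(V,E)$ with $n\ge2$ users. We write $N[v]$ for $v$ together with its neighbors, $N[K]=\bigcup_{v\in K}N[v]$, and $\partial S$ for the set of edges leaving $S$. User $v$ holds $\xi_v\in\{0,1\}$, and $\xi(S)=\sum_{v\in S}\xi_v$. The unit vectors of $\mathbb R^V$ are $e_v$, and $\log$ is to base 2.

**Definition 1 (Protocol).** All parties have independent private coins. A protocol has three steps.

1. The aggregator **AGG** may send each user a message depending on its coins $\pi$.
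2. All users simultaneously send arbitrary private messages to their neighbors.
3. Each user sends one *report* to **AGG**.

A set $F$ of users, chosen independently of the coins, fails after step 2. From $\pi$, $F$ and the remaining reports, **AGG** computes an estimate $Z_F$ of $\xi(V\setminus F)$. Its error is
$$\mathrm{err}(F)=\max_\xi\left(\mathbb E\,(Z_F-\xi(V\setminus F))^2\right)^{1/2}.$$

There is no trusted dealer and no public-key infrastructure among the users. Users who share a key in advance should be regarded as neighbors.

**Definition 2 (Privacy).** The *view* consists of $\pi$ and all $n$ reports. A protocol is $(\varepsilon,\delta)$-private if
$$\Pr_\xi[\text{view}\in A]\le e^\varepsilon\Pr_{\xi'}[\text{view}\in A]+\delta$$
for all events $A$ and all $\xi,\xi'$ differing in one bit. In the computational version, all parties and the test $A$ run in time polynomial in a security parameter, and a negligible term is added to $\delta$. A protocol is $\rho$-zCDP [3] if the Rényi divergence of each order $\alpha>1$ between the two views is at most $\alpha\rho$.

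**Fact 1 (Gaussian mechanism [3, 7]).** Let the view be a linear function of the inputs and of a standard Gaussian vector. Suppose that a change of one input by 1 can be compensated by adding a fixed vector of norm at most $\mu$ to the Gaussian vector. Then the view is $\mu^2/2$-zCDP. It is $(\varepsilon,\delta)$-private if $\varepsilon,\delta\in(0,1)$ and $\mu<\varepsilon/\sqrt{2\ln(1.25/\delta)}$.

Call two survivors $v,v'\notin F$ *linked* if $N[v]\cap N[v']\neq\emptyset$. The connected classes of this relation are the *islands* of $F$. The following properties are immediate.

- The sets $N[K]$ of different islands are disjoint, and $N[K]\setminus F=K$.
- The reports of $K$ are determined by $\pi$ and the inputs and coins of $N[K]$.
- Every island is a union of components of $G-F$.

**Definition 3 (Local factorization).** A local factorization for a family of failure sets consists of mutually orthogonal Hilbert spaces $H_u$, $u\in V$, and of vectors
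$$r_v\in\bigoplus_{u\in V}H_u,\qquad \ell_{F,K}\in\bigoplus_{u\in N[K]}H_u,$$
where $v\in V$, $F$ is in the family and $K$ is an island of $F$. We require
$$\|r_v\|\le1,\qquad\langle\ell_{F,K},r_v\rangle=\mathbf 1[v\in K].$$
Put $\mathrm{cost}(F)=(\sum_K\|\ell_{F,K}\|^2)^{1/2}$. Let $\Gamma(G,\kappa)$ be the least possible value of $\max_{|F|\le\kappa}\mathrm{cost}(F)$.

The space $H_u$ will carry the noise drawn by user $u$. The condition on $\ell_{F,K}$ says that an island can use only noise that has reached it. By projecting onto the span of the $H_u$-components of the $r_v$, we may assume $\dim H_u\le n$. The number $\Gamma(G,\kappa)^2$ is the value of a semidefinite program with one Gram matrix per user. Its size is polynomial in $n$ and the number of failure sets.

**Definition 4 (Damage function).** $D_G(b)=\max\{|S|:\ |S|\le n/2,\ |\partial S|\le b\}$. A function $f$ on the positive integers is *admissible* if $f(1)\ge4$ and $f(b)/b^2$ is nondecreasing.

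## 3 Protocol by Grining et al. – Description

In PAALEC, each user sends a random mask to every neighbor. It then adds the masks it received to its input, subtracts those it sent, adds diluted geometric noise and reports the result in encrypted form. The reports pass through local aggregators. As in the privacy analysis of [11], we regard these as part of **AGG**. PAALEC is then a protocol in the sense of Definition 1.

Users who are absent from the start do no harm, provided that enough honest users remain and form a connected graph. A user who fails after the exchange, however, leaves uncancelled masks in its neighbors' reports, and the sum is lost. The next section limits every repair that keeps the same pattern of communication.

## 4 Analysis of Arbitrary Protocols – The Magnitude of Error

### 4.1 A Bound for Every Network

**Theorem 1.** *Fix a family of failure sets and a protocol whose errors on it are finite.*

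*(a) If the protocol is $(\varepsilon,\delta)$-private with $\delta<1$, there is a local factorization such that, for all $F$ in the family,*
$$\mathrm{err}(F)\ge\sqrt\theta\cdot\mathrm{cost}(F),\qquad\text{where }\theta=\frac{1-\delta}{2(1+e^\varepsilon)}.$$
*In particular, $\max_{|F|\le\kappa}\mathrm{err}(F)\ge\sqrt\theta\,\Gamma(G,\kappa)$. The last bound also holds under computational privacy, up to a term that vanishes as the security parameter grows with $G$ fixed.*

*(b) If the protocol is $\rho$-zCDP and its estimates are unbiased, there is a local factorization with $\mathrm{err}(F)\ge\mathrm{cost}(F)/\sqrt{e^{2\rho}-1}$ for all $F$ in the family.*

The proof is in Appendix A. The vector $\ell_{F,K}$ comes from the part of the error caused by island $K$. The vector $r_v$ comes from the part of $\xi_v$ that the adversary cannot predict.

A standard reconstruction argument (compare [6]) gives the benchmark for all networks.

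**Lemma 1.** *If $\kappa\le n/2$, then $\Gamma(G,\kappa)\ge\sqrt\kappa/2$.*

*Proof.* Take $\kappa$ disjoint pairs of users and let a random member of each pair fail. Let $g$ be the sum over the pairs of $r_{\text{surviving}}-r_{\text{failed}}$. Then $\mathbb E\|g\|^2\le4\kappa$ and $\langle\sum_K\ell_{F,K},g\rangle=\kappa$. The vectors $\ell_{F,K}$ are orthogonal, so their sum has norm $\mathrm{cost}(F)$. Apply the Cauchy–Schwarz inequality. ∎

### 4.2 Networks That Are Too Thin

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds.*

*(a) For every admissible $f$ and integer $m\ge0$, some finite connected subgraph $G$ of the square lattice satisfies $D_G\le f$ and*
$$\Gamma(G,2^{m+1})\ge c\,2^{m/2}\sum_{i=0}^m2^{-i/2}\log f(2^i).$$

*(b) If $G$ is the $L\times W$ grid, where $L,W$ are powers of two and $L\ge2W$, then $\Gamma(G,2W)\ge(\log L-1)/8$.*

The network in (a) resembles a rope. Paths are tied into pairs at short intervals, pairs into fours at longer intervals, and so on. Two failures per path cut the rope, and each bundle can be cut at its own place between two ties. The aggregator must be ready for all these cuts, and the costs of the different scales add up. Appendix B gives the details.

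## 5 Optimal Aggregation Algorithm with Local Communication

### 5.1 Building Blocks

Fix a local factorization with $\dim H_u\le n$. Let $T_u:\mathbb R^V\to H_u$ be the linear map that sends $e_v$ to the $H_u$-component of $r_v$.

Each user will draw a mask for the *whole* input vector, and neighbors will reveal only the differences of their masks. The aggregator can then rewrite all reports of an island in terms of one unknown mask. The factorization makes that mask cancel, whatever the shape of the island.

### 5.2 Protocol Description

**Setup.** The factorization and two numbers $\sigma,\tau>0$ are public.

**Algorithm for node $v$.**

- Draw noise $z_v\sim\mathcal N(0,\sigma^2I)$ in $H_v$ and a mask $t_v\sim\mathcal N(0,\tau^2I)$ in $\mathbb R^V$.
- Send $t_v$ and $y_v=z_v-T_vt_v$ to all neighbors.
- Report $\xi_v+t_v(v)$, and the pair $(y_u,\ t_u-t_v)$ for every $u\in N[v]$.

**Final aggregation.** For each island $K$, choose $v_0\in K$ and write $t$ for the unknown vector $t_{v_0}$.

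- By adding reported differences along chains of linked survivors, compute $t_u-t$ for all $u\in N[K]$.
- From these, obtain $\xi_v+t(v)$ for $v\in K$, and $z_u-T_ut$ for $u\in N[K]$.
- Compute
$$Z_{F,K}=\sum_{v\in K}\bigl(\xi_v+t(v)\bigr)+\sum_{u\in N[K]}\langle\ell_{F,K},\,z_u-T_ut\rangle.$$

The output is $Z_F=\sum_KZ_{F,K}$.

Each user sends $O(n)$ real numbers per neighbor. As in PAALEC, the exchange between neighbors does not depend on the inputs.

### 5.3 Comparison and Analysis

**Theorem 3.** *The estimate $Z_F$ is unbiased and Gaussian, with standard deviation $\sigma\cdot\mathrm{cost}(F)$. The protocol is $\frac12(\sigma^{-2}+n\tau^{-2})$-zCDP. For $\varepsilon,\delta\in(0,1)$, it is $(\varepsilon,\delta)$-private when $\sigma=2\sqrt{\ln(1.25/\delta)}/\varepsilon$ and $\tau^2=2n\sigma^2$.*

*Proof.* **Correctness.** Since $\ell_{F,K}$ has no component outside $N[K]$,
$$\sum_{u\in N[K]}\langle\ell_{F,K},T_ut\rangle=\sum_{v\in V}t(v)\langle\ell_{F,K},r_v\rangle=\sum_{v\in K}t(v).$$
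Hence $Z_{F,K}=\xi(K)+\sum_{u\in N[K]}\langle\ell_{F,K},z_u\rangle$. The noise term has variance $\sigma^2\|\ell_{F,K}\|^2$, and the terms of different islands are independent.

**Privacy protection.** Increase $\xi_v$ by 1. For every $u$, subtract $e_v$ from $t_u$ and $T_ue_v$ from $z_u$. No report changes. In units of standard deviations, this shift has squared norm $\|r_v\|^2/\sigma^2+n/\tau^2$. Now apply Fact 1. ∎

**Corollary 1.** *For fixed $\varepsilon,\delta\in(0,1)$, the optimal error under at most $\kappa$ failures is $\Theta(\Gamma(G,\kappa))$. For the parameters $\varepsilon=0.5$, $\delta=0.05$ used in [11], it lies between $0.42\,\Gamma$ and $7.2\,\Gamma$. For unbiased $\rho$-zCDP protocols, its infimum lies between $\Gamma/\sqrt{e^{2\rho}-1}$ and $\Gamma/\sqrt{2\rho}$.*

The ratio of the last two bounds tends to 1 as $\rho\to0$.

**Accuracy.** It remains to estimate $\Gamma$ from the shape of the network.

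**Theorem 4.** *There is an absolute constant $C$ such that, if all degrees of $G$ are at most $d$ and $\kappa\ge1$, then*
$$\Gamma(G,\kappa)\le C\sqrt{d\kappa}\sum_{i=0}^{\lceil\log(d\kappa)\rceil}2^{-i/2}\log\bigl(1+D_G(2^i)\bigr).$$

The proof, in Appendix C, spreads the weight of each input over $2,4,8,\dots$ users along paths of small congestion. These paths serve only to define the factorization. No message travels along them.

**Corollary 2.** *Fix $\varepsilon,\delta\in(0,1)$, $d\ge4$ and an admissible $f$. Consider all networks with degrees at most $d$ and $D_G\le f$. They allow error $O(\sqrt\kappa)$, uniformly in $G$ and $\kappa\ge1$, if and only if*
$$\sum_{b=1}^\infty\frac{\log f(b)}{b^{3/2}}<\infty.$$

*Proof.* Since $f$ is nondecreasing, the series converges exactly when $\sum_i2^{-i/2}\log f(2^i)$ does. Combine Corollary 1 with Theorems 2(a) and 4. ∎

The same theorems give the rate beyond the threshold. For $f(b)=4b^2\exp(b^\gamma)$ with fixed $\gamma>0$, and $\kappa\ge2$, the optimal error on the worst network of the class is as follows.

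| $\gamma<1/2$ | $\gamma=1/2$ | $\gamma>1/2$ |
|---|---|---|
| $\Theta(\sqrt\kappa)$ | $\Theta(\sqrt\kappa\log\kappa)$ | $\Theta(\kappa^\gamma)$ |

**Corollary 3.** *Let $G$ be the $L\times W$ grid, where $L\ge W$ are powers of two. Then*
$$\max_{\kappa\ge1}\frac{\Gamma(G,\kappa)}{\sqrt\kappa}=\Theta\left(1+\frac{\log n}{\sqrt W}\right).$$

*Proof.* After $b<W$ edges are deleted, all intact rows and columns lie in one component. Every other vertex lies in a damaged row and a damaged column, so $D_G(b)\le b^2$. For $b\ge W$ use $D_G(b)\le n/2$. Theorem 4 gives the upper bound. The lower bound follows from Lemma 1 and, if $L>W$, from Theorem 2(b). ∎

Theorem 4 also covers the random networks of [11], with edge probability $p\ge8\ln n/n$. By Chernoff bounds, with high probability all degrees are at most $2np$ and $D_G(b)\le\lfloor20b/(np)\rfloor$. The sum in Theorem 4 is then $O((np)^{-1/2})$, so $\Gamma=O(\sqrt\kappa)$.

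**Comparison with pairwise noise.** Suppose that, as in [18], each user adds its own Gaussian noise of variance $\sigma_1^2$ and one cancelling Gaussian term of variance $\sigma_2^2$ per edge. Suppose that **AGG** sums the reports it receives. After one failure, the squared error is at least $(n-1)\sigma_1^2+\sigma_2^2$.

Take weights $h$ on $V$ with $h(v)=1$. An adversary who knows the other inputs can use the $h$-weighted sum of the reports to estimate $\xi_v$ with variance
$$\sigma_1^2\sum_uh(u)^2+\sigma_2^2\sum_{\{u,w\}\in E}(h(u)-h(w))^2.$$
Privacy requires this to be $\Omega(1)$. On the $L\times W$ grid, let $h$ fall linearly from 1 to 0 over the first $\lfloor\sqrt{LW}\rfloor$ columns. The variance is then $O(\sqrt{W/L})$ times the squared error, so the error is $\Omega((L/W)^{1/4})$. For $W=\Theta(\log^2n)$ this is $\Omega(n^{1/4}/\log n)$, while Corollary 3 gives $O(1)$.

**Remarks and Extensions.** The protocol above does not withstand even one user who reveals its mask to **AGG**. Clusters of users remove this weakness. Let $G[q]$ be obtained by replacing each vertex of $G$ by a clique of $q\ge2$ users, and each edge by a complete bipartite graph.

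**Theorem 5.** *For $\varepsilon,\delta\in(0,1)$ and every $\kappa$, there is a protocol on $G[q]$ whose error under at most $\kappa$ failures is*
$$O\left(\frac{\sqrt{\log(2/\delta)}}{\varepsilon}\right)\cdot\left(\Gamma(G,\lfloor2\kappa/q\rfloor)+\sqrt\kappa\right).$$
*It is $(\varepsilon,\delta)$-private for the honest users against **AGG** together with any fixed coalition that follows the protocol and contains at most half of each cluster. Conversely, $\Gamma(G[q],\kappa)\ge\Gamma(G,\lfloor\kappa/q\rfloor)$.*

The proof is in Appendix D. Together with Lemma 1, the converse shows optimality for fixed $\varepsilon,\delta$, up to constant factors in the error and in $\kappa$, as long as at most half of the users fail. If $G$ belongs to a class for which the series in Corollary 2 converges, the error is $O(\sqrt\kappa)$ for all $\kappa\ge1$.

## 6 Previous and Related Work

Sabater, Bellet and Ramon [18] analyze pairwise Gaussian noise on arbitrary graphs. Their analysis gives small residual noise after failures on complete and random graphs. On other graphs they can remove it by further interaction, as secure aggregation does [2]. IncA [19] reduces the effect of failures through repeated gossip rounds. Vithana et al. [22] find the optimal correlated Gaussian noise under failures and collusion when all pairs of users share keys. Their converse concerns additive Gaussian noise and linear decoding. Pathegama et al. [16] show that correlated additive noise can approach the optimal cost of pure central privacy. We know of no earlier result that determines, over all protocols, how the cost of failures depends on the network.

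Ghazi et al. [10] study aggregation on trust graphs, without failures. Their lower bound also uses disjoint closed neighborhoods, which serve there to reduce the problem to the local model.

Without its locality condition, Definition 3 is a variant of the factorization norm behind the matrix mechanism [14]. Its near-optimality for a trusted curator is studied in [15, 8]. For prefix sums, Henzinger, Upadhyay and Upadhyay [12] prove the logarithmic bound that corresponds to the case $W=1$ of Theorem 2(b). Bairaktari, Dahl and Larsen [1] settle the maximum error, also by estimating one input bit from linear measurements. The new points here are that locality can be imposed on the factorization, that any such factorization can be realized in one local round, and the sharp bound in terms of cuts.

Our proofs use several classical ideas. These are the martingale decomposition associated with the Efron–Stein inequality [9], the Hammersley–Chapman–Robbins argument for Theorem 1(b), Roth's method of orthogonal test functions [17], the duality between routings and edge lengths [13], Vitali's covering argument, and Shamir's secret sharing [20]. Corollary 2 is similar in spirit to Thomassen's isoperimetric test for transience [21].

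## 7 Conclusions

For fixed privacy parameters and non-colluding users, we determined the best accuracy that the communication pattern of PAALEC allows on each network. The connectivity needed for error $O(\sqrt\kappa)$ is small. In bounded degree, $b$ links may cut off as many as $\exp(b^\gamma)$ users for any $\gamma<1/2$, and the exponent $1/2$ is sharp.

Three questions remain. We do not know whether short messages can achieve the same accuracy. Our protocols require $\delta>0$, so the optimal error under pure privacy is open. Finally, we have no characterization for corrupted users in networks without clusters.

## Appendix

### A Proof of Theorem 1

In part (a), let the inputs be independent uniform bits. In part (b), let them all be zero. Let $\omega_u$ consist of the input and coins of user $u$. The variables $\pi,\omega_1,\dots,\omega_n$ are independent. We work in $L^2$, with $\langle X,X'\rangle=\mathbb E XX'$.

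**The spaces.** Let $H_u$ consist of the functions of $(\pi,\omega_1,\dots,\omega_u)$ whose conditional expectation given $(\pi,\omega_1,\dots,\omega_{u-1})$ is zero. These spaces are mutually orthogonal.

Suppose $X$ depends only on $\pi$ and $\omega_A=(\omega_u)_{u\in A}$, and $\mathbb E[X\mid\pi]=0$. Its martingale differences at the steps $u\notin A$ vanish, so $X\in\bigoplus_{u\in A}H_u$.

**The error of an island.** Put
$$X_F=Z_F-\xi(V\setminus F),\qquad X_{F,K}=\mathbb E[X_F\mid\pi,\omega_{N[K]}]-\mathbb E[X_F\mid\pi].$$
Then $X_{F,K}\in\bigoplus_{u\in N[K]}H_u$. Moreover, $X_{F,K}$ is the orthogonal projection of $X_F$ onto the functions of $(\pi,\omega_{N[K]})$ that have mean zero given $\pi$. For different islands these subspaces are orthogonal. Therefore
$$\sum_K\|X_{F,K}\|^2\le\|X_F\|^2\le\mathrm{err}(F)^2.\tag{1}$$

Now define
$$Y_{F,K}=X_{F,K}+\xi(K)=\mathbb E\bigl[Z_F-\xi(V\setminus(F\cup K))\mid\pi,\omega_{N[K]}\bigr]-\mathbb E[X_F\mid\pi].\tag{2}$$
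Given $\pi$, the inputs and reports of the other islands are independent of $\omega_{N[K]}$. So $Y_{F,K}$ is a fixed function of $\pi$ and the reports of $K$. The vector $Y$ of all the $Y_{F,K}$ is thus computed from the view, and inherits its privacy.

**Part (a).** Let $\xi_{-v}$ denote the inputs other than $\xi_v$. Put
$$p_v=\mathbb E[\xi_v\mid Y,\xi_{-v}],\qquad\psi_v=\xi_v-p_v,\qquad\theta_v=\|\psi_v\|^2.$$
By privacy, the two error probabilities $\alpha,\beta$ of any guess of $\xi_v$ from $(Y,\xi_{-v})$ satisfy $\alpha+e^\varepsilon\beta\ge1-\delta$ and $\beta+e^\varepsilon\alpha\ge1-\delta$. Hence every guess is wrong with probability at least $(1-\delta)/(1+e^\varepsilon)$. The best guess is wrong with probability $\mathbb E\min(p_v,1-p_v)$, so
$$\theta_v=\mathbb E\,p_v(1-p_v)\ge\tfrac12\,\mathbb E\min(p_v,1-p_v)\ge\theta.$$

The variable $\psi_v$ is orthogonal to every $Y_{F,K}$ and to every $\xi_u$ with $u\ne v$. Also $\langle\xi_v,\psi_v\rangle=\theta_v$. Thus
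$$\langle-X_{F,K},\psi_v\rangle=\langle\xi(K)-Y_{F,K},\psi_v\rangle=\theta_v\mathbf 1[v\in K].$$
Let $\ell_{F,K}=-X_{F,K}/\sqrt\theta$, and let $r_v$ be the projection of $\sqrt\theta\,\psi_v/\theta_v$ onto $\bigoplus_uH_u$. Then $\|r_v\|^2\le\theta/\theta_v\le1$. This is a local factorization, and (1) bounds its cost.

**Computational privacy.** Fix an integer $M$. Round each $Z_F$ to the nearest multiple of $1/M$ in $[0,n]$. This increases its error by at most $1/M$.

Replace each conditional expectation in (2) by an average of $M$ simulations. For the first, keep $\pi$ and the reports of $K$, and simulate the other islands with fresh inputs and coins. For the second, keep only $\pi$. Call the result $\hat Y_{F,K}$, and include the simulation coins in $\omega_u$ for some $u\in K$.

The variable $\hat Y_{F,K}-\xi(K)$ again lies in $\bigoplus_{u\in N[K]}H_u$. Sampling adds at most $2n^2/M$ to its squared norm. So (1) holds with right side $(\mathrm{err}(F)+1/M)^2+2n^3/M$.

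The vector $\hat Y$ is efficiently computable from the view. It takes values in a finite set that does not depend on the security parameter, so each of the finitely many events about $\hat Y$ is an efficient test. Hence $\hat Y$ is statistically $(\varepsilon,\delta+o(1))$-private. Apply the argument of part (a) to $\hat Y$, let the security parameter grow, and then let $M\to\infty$.

**Part (b).** Let $\psi_v+1$ be the density of the view on input $e_v$ with respect to the view on input $0$. The bound on the Rényi divergence of order 2 gives $\|\psi_v\|^2\le e^{2\rho}-1$.

Here $X_{F,K}=Y_{F,K}$ has mean zero. So $\langle X_{F,K},\psi_v\rangle$ is the mean of $Y_{F,K}$, regarded as a function of the view, on input $e_v$. There are two cases.

- If $v\notin N[K]$, the joint law of $\pi$ and the reports of $K$ is unchanged. The mean is $0$.
- If $v\in N[K]$, the law of the other islands' reports given $\pi$ is unchanged. By (2), the mean is $\mathbb E_{e_v}Z_F-\mathbb E_0Z_F$. By unbiasedness this equals $\mathbf 1[v\notin F]=\mathbf 1[v\in K]$.

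Take $\ell_{F,K}=\sqrt{e^{2\rho}-1}\,X_{F,K}$, and let $r_v$ be the projection of $\psi_v/\sqrt{e^{2\rho}-1}$ onto $\bigoplus_uH_u$. ∎

### B Proof of Theorem 2

Fix integers $0\le a_0\le\dots\le a_m$. Put $W=2^m$, $J=a_m+m+1$ and $L=2^J$. The vertices are the points $(x,y)$ with $0\le x<L$ and $0\le y<W$. All horizontal edges are present. If $2^\nu$ is the largest power of two dividing $y\ge1$, then $(x,y-1)$ and $(x,y)$ are joined exactly when $2^{a_\nu}$ divides $x$. Column $0$ is complete, so this graph $G$ is connected.

An *$i$-bundle* is a set of rows of the form $[k2^i,(k+1)2^i)$. For $0\le j<J$, put
$$i(j)=|\{i<m:a_i\le j\}|,\qquad w_j=2^{i(j)}.$$

**Lemma 2.** $\displaystyle\Gamma(G,2W)\ge\frac{\sqrt W}8\sum_{j=1}^{J-1}w_j^{-1/2}$.

*Proof.* **A random cut.** For each $j$ and each $i(j)$-bundle $B$, draw an independent uniform bit. Use it as the digit of weight $2^j$ of a number $x_y\in[0,L)$, for every row $y\in B$. Let $S=\{(x,y):x\le x_y\}$.

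With $\nu$ as above, rows $y-1$ and $y$ lie in one $(\nu+1)$-bundle. For $j\ge a_\nu$ we have $i(j)\ge\nu+1$, so $x_{y-1}$ and $x_y$ agree in all these digits. Hence no vertical edge leaves $S$.

Let $F$ consist of the vertices $(x_y,y)$ and, where they exist, $(x_y+1,y)$. Then $|F|\le2W$, and every edge leaving $S$ has both ends in $F$. So $S\setminus F$ is a union of islands. Take an optimal factorization, and let $\ell$ be the sum of the vectors of these islands. Then
$$\|\ell\|\le\Gamma(G,2W),\qquad\langle\ell,r_{(x,y)}\rangle=\mathbf 1[x<x_y].$$

**Test functions.** Let $1\le j<J$, let $B$ be an $i(j)$-bundle, and let $I\subseteq[0,L)$ be a dyadic interval of length $2^{j+1}$. On $I\times B$, let $h_{j,B,I}$ equal $+1,-1,-1,+1$ on the four successive quarters of $I$. Elsewhere let it be zero. Its squared norm is $2^{j+1}w_j$.

These functions are orthogonal. For equal $j$ their supports are disjoint. For different $j$, in each row they are combinations of Haar functions of different lengths. Write $r(h)=\sum_vh(v)r_v$. Bessel's inequality, applied in each coordinate, gives
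$$\sum_{j,B,I}\frac{\|r(h_{j,B,I})\|^2}{2^{j+1}w_j}\le\sum_v\|r_v\|^2\le LW.\tag{3}$$

Since $i(j)$ is nondecreasing, all $x_y$ with $y\in B$ share their digits in positions $j$ and higher. Let $I(j,B)$ be the dyadic interval of length $2^{j+1}$ that contains them. Let $s_{j,B}$ be $+1$ if their digit $j$ is $0$, and $-1$ otherwise. Define
$$g=\sum_{j=1}^{J-1}\sum_B\frac{s_{j,B}}{2^{j+1}\sqrt{w_j}}\;r(h_{j,B,I(j,B)}).$$

**The norm of $g$.** The interval $I(j,B)$ is uniformly distributed and depends only on digits higher than $j$. In the inner product of two distinct terms, a sign with the smaller or equal index $j$ is independent of all the other factors. So the cross terms have mean zero, and by (3),
$$\mathbb E\|g\|^2=\sum_{j,B,I}\frac{2^{j+1}}L\cdot\frac{\|r(h_{j,B,I})\|^2}{4^{j+1}w_j}\le W.$$

**The correlation with $\ell$.** For $y\in B$ and $x'=x_y\bmod2^j$,
$$s_{j,B}\sum_{x<x_y}h_{j,B,I(j,B)}(x,y)=\min(x',2^j-x').$$
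The mean of this quantity is $2^j/4$. Summing over the $W$ rows and over $j$ gives $\mathbb E\langle\ell,g\rangle=\frac W8\sum_{j=1}^{J-1}w_j^{-1/2}$. The Cauchy–Schwarz inequality completes the proof. ∎

**Part (b).** Take $a_i=0$ for $i<m$ and $a_m=\log L-m-1$. Then $G$ is the full grid and every $w_j$ equals $W$. Apply Lemma 2.

**Part (a).** Take $a_i=\lfloor\log(f(2^i)/4^{i+1})\rfloor$. These numbers are nonnegative and nondecreasing because $f$ is admissible.

We first check that $D_G\le f$. For $b\ge W$, we have $D_G(b)\le n/2=W^22^{a_m}\le f(W)\le f(b)$.

Now let $2^i\le b<2^{i+1}\le W$, and delete at most $b$ edges. The graph had at least $2W$ complete columns. One of them is intact, so all intact rows lie in one component. Every $(i+1)$-bundle contains an intact row. Within such a bundle, the columns divisible by $2^{a_i}$ were complete.

The damaged rows split into at most $2b$ segments. A segment with at least $(b+1)2^{a_i}$ vertices meets $b+1$ of these columns, one of which still joins it to an intact row. So the number of vertices outside the component of the intact rows is at most
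$$2b(b+1)2^{a_i}\le b^2f(2^i)/4^i\le f(b).$$
If the deleted edges are $\partial S$, then $S$ or its complement avoids that component. Hence $D_G(b)\le f(b)$.

It remains to evaluate the sum in Lemma 2. If $j<a_i$, then $i(j)\le i$. Therefore
$$\sum_{i=0}^m2^{-i/2}a_i\le\sum_{j=0}^{J-1}\sum_{i\ge i(j)}2^{-i/2}\le4\sum_{j=0}^{J-1}w_j^{-1/2}.$$
Let $\Sigma=\sum_{i=0}^m2^{-i/2}\log f(2^i)$. Since $a_i\ge\log f(2^i)-2i-3$, Lemma 2 gives $\Gamma(G,2W)\ge\sqrt W(\Sigma-C_0)/32$ for an absolute constant $C_0$. Lemma 1, with $\kappa=W\le n/2$, gives $\Gamma(G,2W)\ge\sqrt W/2$. Use the first bound if $\Sigma\ge2C_0$ and the second otherwise. ∎

### C Proof of Theorem 4

Write $D=D_G$, and let $\lambda\ge1$ be the edge connectivity of $G$.

**Lemma 3.** *Let $b\ge0$ and $s$ be integers with $D(b)<s\le n/2$. Every vertex can choose a random path starting at itself so that each path ends at any given vertex with probability at most $1/s$, and the expected number of paths through any edge is at most*
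$$\Phi=\frac{4s}{b+1}+\frac{8D(b)}\lambda.$$

*Proof.* The choices of distributions on simple paths that satisfy the first condition form a polytope. By the minimax theorem, it suffices to show the following: for any edge lengths with sum 1, some such choice has expected total length at most $\Phi$. By continuity we may assume that the lengths are positive.

Let $R_t(v)$ be the distance from $v$ to its $t$-th nearest vertex, counting $v$ as the first. Send each $v$ along a shortest path to a uniformly random one of its $s$ nearest vertices. It is enough to prove $\sum_vR_s(v)\le\Phi$.

Fix $t\ge2$ and $U\subseteq V$. Repeatedly select a remaining $c\in U$ with the largest $R_t(c)$, and discard all vertices at distance less than $R_t(c)$ from $c$. Each step discards at most $t-1$ vertices, so
$$\sum_{v\in U}R_t(v)\le(t-1)\sum_cR_t(c).\tag{4}$$

Regard the edges as intervals of the given lengths. The open balls of radius $R_t(c)/2$ around the selected vertices are disjoint. Let $B(c,x)$ be the set of vertices within distance $x$ of $c$. Every edge of $\partial B(c,x)$ contains a point at distance exactly $x$ from $c$, and distance is 1-Lipschitz along the edge. Since the total length is 1,
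$$\sum_c\int_0^{R_t(c)/2}|\partial B(c,x)|\,dx\le1.\tag{5}$$

First take $t=D(b)+1$ and $U=V$. The integrands in (5) are at least $\lambda$, so (4) gives
$$\sum_vR_{D(b)+1}(v)\le2D(b)/\lambda.$$
This is also true, trivially, if $D(b)=0$.

Next take $t=s$ and $U=\{v:R_s(v)>4R_{D(b)+1}(v)\}$. This set is empty if $s=1$. For $c\in U$ and $R_s(c)/4\le x<R_s(c)/2$, we have $D(b)<|B(c,x)|<s\le n/2$. Hence $|\partial B(c,x)|\ge b+1$. Now (4) and (5) give $\sum_{v\in U}R_s(v)\le4s/(b+1)$. By the first case, the vertices outside $U$ contribute at most $8D(b)/\lambda$. ∎

Say that $F$ *separates* two vertices if they lie in different components after all edges incident with $F$ are deleted. For a row-stochastic matrix $P$ on $V$, let $\mathrm{sep}_F(P)$ be the sum of $P(u,w)$ over the separated ordered pairs.

**Lemma 4.** *Let $P_1,\dots,P_J$ be row-stochastic matrices, and let $s_0=1$. Suppose that the entries of $P_j$ are at most $1/s_j$, and that $\mathrm{sep}_F(P_j)\le\beta_j$ whenever $|F|\le\kappa$, where $\beta_j>0$. Then*
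$$\Gamma(G,\kappa)\le2\sum_{j=1}^J\sqrt{\beta_j/s_{j-1}}+\sqrt{n/s_J}.$$

*Proof.* We construct a vector $\ell_K\in\bigoplus_{u\in K}H_u$ for each component $K$ of $G-F$. Adding these orthogonal vectors within each island gives a local factorization of the same cost.

Let $Q_0=I$ and $Q_j=P_1\cdots P_j$. For $j\ge1$, each row of $Q_j$ is an average of rows of $P_j$. So for all $j\ge0$ the rows of $Q_j$ have squared norm at most $1/s_j$. We factor separately each term of the identity
$$\mathbf 1_K=\sum_{j=1}^JQ_{j-1}(I-P_j)\mathbf 1_K+Q_J\mathbf 1_K.$$

For the $j$-th term, give each ordered pair $(u,w)$ two new coordinates, the first in $H_u$ and the second in $H_w$. On both, let $r_v$ equal $Q_{j-1}(v,u)\sqrt{P_j(u,w)}$. Let $\ell_K$ equal

- $\sqrt{P_j(u,w)}$ on the first coordinate, if $u\in K$ and $w\notin K$;
- $-\sqrt{P_j(u,w)}$ on the second coordinate, if $w\in K$ and $u\notin K$;
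- zero otherwise.

On this block of coordinates,
$$\langle\ell_K,r_v\rangle=\sum_{u,w}Q_{j-1}(v,u)P_j(u,w)\bigl(\mathbf 1_K(u)-\mathbf 1_K(w)\bigr),$$
which is the $j$-th term evaluated at $v$. Also $\|r_v\|^2\le2/s_{j-1}$ and $\sum_K\|\ell_K\|^2\le2\beta_j$.

For the last term, add one coordinate to each $H_u$. On it, let $r_v$ equal $Q_J(v,u)$ and let $\ell_K$ equal $\mathbf 1_K(u)$. The two bounds are now $1/s_J$ and $n$.

Denote the two bounds in each block by $A_j^2$ and $B_j^2$, and let $\Sigma=\sum_jA_jB_j$. In block $j$, multiply the vectors $r_v$ by $\sqrt{B_j/(A_j\Sigma)}$ and divide the vectors $\ell_K$ by the same number. The direct sum has $\|r_v\|\le1$ and cost at most $\Sigma$. ∎

We now prove the theorem. Put $k=d\kappa$, and let $\Lambda$ denote the sum in its statement. At most $k$ edges are incident with $F$, and $1\le D(k)\le n/2$. Let $M=\lfloor\log D(k)\rfloor$.

For $1\le j\le M$, let $b_j\in[1,k]$ be the least $b$ with $D(b)\ge2^{j/2}$. Apply Lemma 3 with $s=s_j=2^j$ and $b=b_j-1$. Let $P_j(u,w)$ be the probability that the path of $u$ ends at $w$. A path between separated vertices uses an edge incident with $F$, so we may take
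$$\beta_j=k\,2^j\left(\frac4{b_j}+\frac{8\cdot2^{-j/2}}\lambda\right).$$

Let all entries of $P_{M+1}$ equal $1/n$, so $s_{M+1}=n$. We claim that we may take $\beta_{M+1}=4D(k)$, which is less than $8s_M$. Delete the edges incident with $F$.

- If some component has at least $n/2$ vertices, at most $D(k)$ vertices lie outside it. Then $\mathrm{sep}_F(P_{M+1})\le2D(k)$.
- Otherwise some union of components has size between $n/4$ and $n/2$. Then $\mathrm{sep}_F(P_{M+1})\le n\le4D(k)$.

Lemma 4 now gives
$$\Gamma(G,\kappa)\le7+O(\sqrt k)\left(\lambda^{-1/2}+\sum_{j=1}^Mb_j^{-1/2}\right).$$

If $\lceil\log b_j\rceil=i$, then $b_j^{-1/2}\le\sqrt2\cdot2^{-i/2}$ and $j\le2\log D(2^i)$. Grouping the terms by $i$ yields $\sum_jb_j^{-1/2}\le2\sqrt2\,\Lambda$.

Finally, $\lambda\le k$ and $D(\lambda)\ge1$. The term $i=\lceil\log\lambda\rceil$ of $\Lambda$ therefore shows that $\lambda^{-1/2}\le\sqrt2\,\Lambda$, and hence that $1\le\sqrt{2k}\,\Lambda$. Thus $\Gamma(G,\kappa)=O(\sqrt k\,\Lambda)$. ∎

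### D Proof of Theorem 5

Each cluster plays one node of the protocol of Sect. 5.2 on $G$, using an optimal factorization for $\lfloor2\kappa/q\rfloor$ failures. Put $h=\lfloor q/2\rfloor$, and number the members of each cluster $1,\dots,q$.

**Protocol.** A member $i$ of cluster $u$ draws $z_i\sim\mathcal N(0,\sigma^2I/q)$ in $H_u$, a mask $t_i\sim\mathcal N(0,\tau^2I)$ in $\mathbb R^V$, and $\zeta_i\sim\mathcal N(0,\sigma^2)$. It sends the *noisy value* $\xi_i+\zeta_i$ to its own cluster.

It also shares each coordinate of $(\xi_i,z_i,t_i)$ with each cluster $w\in N[u]$. To do so, it picks a fresh real polynomial of degree at most $h$, with that coordinate as its constant term and independent $\mathcal N(0,\tau^2)$ other coefficients. The $k$-th member of $w$ receives the value at $k$.

The input, noise and mask of node $u$ are the sums of those of its members. The report of node $w$ is a linear function of these sums for $u\in N[w]$. Each member of $w$ applies this function to its shares. It reports the result, together with all noisy values of its cluster.

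**Accuracy.** If at least $h+1$ members of a cluster survive, **AGG** recovers the node's report by interpolation. Otherwise call the cluster *lost*. At least half of a lost cluster has failed, so at most $2\kappa/q$ clusters are lost.

The aggregator estimates the total of the other clusters as in Sect. 5.2, whose correctness proof applies to real inputs. It subtracts the noisy values of their failed members, and adds the noisy values of the survivors in lost clusters. At most $\kappa$ noisy values are used. The estimate is unbiased, with variance at most $\sigma^2(\Gamma(G,\lfloor2\kappa/q\rfloor)^2+\kappa)$.

**Privacy.** Increase by 1 the input of an honest member $i$ of cluster $v$, and subtract 1 from $\zeta_i$. In every cluster $u$, subtract $e_v$ from the mask of one honest member. Also subtract $T_ue_v/q_u$ from the noise of each of its $q_u\ge q/2$ honest members. As in Theorem 3, no node's report changes.

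For each cluster $w$, choose a polynomial $p_w$ of degree at most $h$ that equals 1 at zero and vanishes at the corrupted members of $w$. If the constant term of a polynomial dealt to $w$ is to change by $\gamma$, make this change by adding $\gamma p_w$. The corrupted users then see no change. The share reported by the $k$-th member of $w$ changes by $p_w(k)$ times the change in the report of node $w$, which is zero.

In units of standard deviations, the shift has squared norm at most
$$\frac1{\sigma^2}+\sum_u\frac{q\,\|T_ue_v\|^2}{q_u\,\sigma^2}+\frac A{\tau^2}\le\frac3{\sigma^2}+\frac A{\tau^2}.$$
Here $A$ does not depend on $\sigma$ or $\tau$, and we take its maximum over the finitely many coalitions and users. Choose $\tau$ so that the total is below $4/\sigma^2$. Fact 1 then applies with $\sigma=2\sqrt{2\ln(1.25/\delta)}/\varepsilon$.

**Converse.** Restrict a local factorization for $G[q]$ to failure sets made of at most $\lfloor\kappa/q\rfloor$ whole clusters. Their islands correspond exactly to the islands in $G$. Merge the spaces within each cluster, and keep the vector $r_i$ of one member per cluster. This is a local factorization for $G$ of no greater cost. ∎
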